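# Sample Selection Precipitates Model Collapse Without a Local Basin

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulating data protects a recursively trained Gaussian model from collapse. Qiao et al. (2026) showed that keeping only the top-$\alpha$ fraction of synthetic samples removes this protection. Their proof requires the trajectory to remain near a concave target, where selection contracts every direction. We prove collapse from every initialization and for every selection ratio, without this hypothesis. Every strictly quasi-concave score drives the covariance to zero almost surely. A score built from distances to $m$ reference points leaves at most $m-1$ directions of variance. An arbitrary locally Lipschitz score, after a generic and arbitrarily weak quadratic perturbation, drives the entropy to $-\infty$. Inside the basin, we replace the known power-law upper bound by the exact exponent and limiting shape. A smooth target attains the fastest rate possible for any filter. Finally, we show that convergence of the mean can fail from every initialization.

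## 1. Introduction

Generative models increasingly learn from the output of earlier models. If each generation replaces the previous data, the fitted variance vanishes, a phenomenon called *model collapse* (Shumailov et al., 2024). If all generations are retained, the expected covariance stays bounded away from zero (Kazdan et al., 2025).

Practical pipelines also filter their synthetic data. Qiao et al. (2026) model the filter as a verifier that keeps the top-$\alpha$ probability mass under a score $U$. Their Theorems 1 and 2 state that, despite accumulation, the mean tends to the verifier's target and the covariance is $O(t^{-\psi})$ for some $\psi>0$.

However, their proof assumes that the trajectory stays in a local basin where a dissipation matrix is uniformly positive definite. That matrix can have negative eigenvalues even for $U(x)=-|x|^2$: when the target is distant and $\alpha<1/2$, selection increases the variance in its direction. A verifier with several references may also have a multimodal score.

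> **(Q1)** *Does selection cause collapse without a basin, and without concavity?*

Section 3.1 gives a positive answer. We track the selection threshold, which converges even when the variance is not monotone. This restricts the possible limits of the model, and we exclude limits according to the geometry of the score. A second gap is that the known exponent $\psi$ is an assumed lower bound on a spectral gap.

> **(Q2)** *What is the true rate of collapse?*

Section 3.2 bounds the rate for every filter and determines it exactly inside the basin. Section 3.3 shows that the conclusion about the mean cannot be made unconditional.

## 2. Preliminaries

**Accumulation with Selection.** Fix $d,n\ge1$ and $\alpha\in(0,1)$. Start from any pool of $N_0$ points in $\mathbb R^d$ with positive definite sample covariance. Qiao et al. take $N_0=n$. At time $t$ the pool has $N_t=N_0+nt$ points, mean $\mu_t$ and unbiased sample covariance $\Sigma_t$. Write $\theta=(\mu,\Sigma)$, $P_\theta=\mathcal N(\mu,\Sigma)$ and $P_t=P_{\theta_t}$. The next generation adds $n$ independent samples from $P_t(\cdot\mid R_t)$, where
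$$R_t=\{U\ge q_t\},\qquad P_t(R_t)=\alpha .$$

**Assumption 1.** The score $U$ is continuous, tends to $-\infty$ at infinity, and has Lebesgue-null level sets.

This assumption is in force throughout. For $\Sigma\succ0$ it makes the threshold unique and continuous in $\theta$. We write $R(\theta)$ for the corresponding region.

**Standardized Moments.** Let $\gamma$ be the standard Gaussian measure and $D_t=\Sigma_t^{-1/2}(R_t-\mu_t)$. For a set $D$ with $\gamma(D)=\alpha$, the mean drift and dissipation matrix are
$$a=\mathbb E_\gamma[z\mid D],\qquad \Psi=I-\mathbb E_\gamma[zz^\top\mid D].$$
We write $a_t,\Psi_t$ when $D=D_t$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$.

Let $\varphi,\Phi$ be the standard normal density and distribution function, and put $z_\alpha=\Phi^{-1}(\alpha)$. With $F_k$ the $\chi^2_k$ distribution function, define
$$\psi_*=1-\frac{F_{d+2}(F_d^{-1}(\alpha))}{\alpha},\qquad \beta=\frac{z_\alpha\varphi(z_\alpha)}{\alpha}.$$
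A centered ball has $\Psi=\psi_*I$. For a half-space, $\Psi$ is $\beta$ times the projection onto its normal.

## 3. Theoretical Results

### 3.1. Selection Precipitates Collapse from Every Initialization

A score is *strictly quasi-concave* if $U(sx+(1-s)y)>\min\{U(x),U(y)\}$ whenever $x\ne y$ and $0<s<1$.

**Theorem 1 (Collapse Without a Basin).** *For every $d,n,\alpha$ and initial pool, almost surely $q_t$ converges and $\theta_t$ is bounded. Moreover:*

*(a) If $U$ is strictly quasi-concave, then almost surely*
$$\Sigma_t\to0,\qquad \mathbb W_2^2(P_t,P_0)-|\mu_t-\mu_0|^2\to\operatorname{Tr}\Sigma_0 .$$

*(b) Let $U(x)=g(|x-u_1|,\dots,|x-u_m|)$ with $m\le d$, where $g$ strictly decreases when all its arguments strictly increase. Then $\lambda_m(\Sigma_t)\to0$ almost surely.*

*(c) Let $V$ be locally Lipschitz and bounded above. For Lebesgue-almost every $u\in\mathbb R^d$ and $H\succ0$, the score*
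$$U(x)=V(x)-(x-u)^\top H(x-u)$$
*satisfies Assumption 1, and $\det\Sigma_t\to0$ almost surely. The exceptional set depends only on $V$ and $\alpha$.*

The proof is in Appendix B.2. Part (a) gives the covariance conclusion of Qiao et al. with no basin, spectral gap or smoothness. Part (b) covers nearest-neighbor distances, average distances and Gaussian kernel log-densities, none of which needs to be unimodal. It quantifies the cost of a low-resource verifier: at least $d-m+1$ directions collapse. Part (c) allows any number of modes and arbitrarily small $H$. Its conclusion implies $\mathrm{KL}(P_0\|P_t)\to\infty$.

### 3.2. The Exact Rate of Model Collapse

**Theorem 2 (Unconditional Rate Bounds).** *Let $R_t$ be any Borel regions chosen from the past with $P_t(R_t)=\alpha$. Almost surely,*
$$\liminf_{t\to\infty}\,t^{\psi_*}(\det\Sigma_t)^{1/d}>0 .$$
*If $\alpha>1/2$ and every $R_t$ is convex, then also $\det\Sigma_t=O(t^{-\beta})$ almost surely.*

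The proof is in Appendix B.3. To obtain an exact exponent, we describe the score near its target.

**Assumption 2.** For some $\nu>0$ and some norm with unit ball $K$,
$$U(u^*)-U(x)=(1+o(1))\|x-u^*\|^\nu\qquad(x\to u^*).$$

Among the affine images of $K$ with Gaussian measure $\alpha$, let $K_\alpha$ have the least volume. Lemma 7 shows that it is centered and unique up to an orthogonal map. Put
$$\psi_K=1-\tfrac1d\,\mathbb E_\gamma\big[|z|^2\mid K_\alpha\big].$$
Let $S_K\succ0$ be the matrix of trace one for which $S_K^{-1/2}K$ is a dilate of an orthogonal image of $K_\alpha$. Let $w_t=\Sigma_t^{-1/2}(u^*-\mu_t)$.

**Theorem 3 (Exact Rate and Shape).** *Under Assumption 2 there is $\delta=\delta(K,\alpha)>0$ such that, almost surely on*
$$\mathcal E=\{\Sigma_t\to0,\ \limsup|w_t|<\delta\},$$
*we have*
$$w_t\to0,\qquad \Sigma_t/\operatorname{Tr}\Sigma_t\to S_K,\qquad \operatorname{Tr}\Sigma_t=t^{-\psi_K+o(1)} .$$
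*If $U$ is $C^3$ near $u^*$ with Hessian $-2H\prec0$, then almost surely on $\mathcal E$,*
$$t^{\psi_*}\Sigma_t\to WH^{-1}\quad\text{for a random }W\in(0,\infty).$$
*If $u^*$ is the unique global maximizer, then $\mathcal E$ has positive probability from every initial pool.*

The proof is in Appendix B.4. The event $\mathcal E$ makes the local basin precise. The proof of Qiao et al. concludes that $\Sigma_t\to0$ and $w_t\to0$, so $\mathcal E$ contains the trajectories it describes.

For a smooth target the exponent depends only on $d$ and $\alpha$, and by Theorem 2 no filter is faster. For $d=10$ and $\alpha=0.05$, as in the Gaussian simulations of Qiao et al., $\psi_*\approx0.69$. For the $\ell_\infty$ norm, $\psi_K=2\rho\varphi(\rho)\alpha^{-1/d}$, where $2\Phi(\rho)-1=\alpha^{1/d}$.

### 3.3. Collapse Can Miss the Target

**Proposition 1 (Off-Target Collapse).** *Let $d=1$, $U(x)=-x^2$ and $\alpha>1/2$. From every initial pool, with positive probability, $\mu_t$ has a nonzero limit and $\Sigma_t=t^{-\beta+o(1)}$.*

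The proof is in Appendix B.5. Thus no hypothesis on the initialization alone gives $\mu_t\to u^*$ almost surely for all $\alpha$. The example also attains the exponent $\beta$ in Theorem 2.

## 4. Lessons Learned

**A Few References Cannot Preserve Many Directions.** Merging $m$ references into one fixed distance-based score preserves at most $m-1$ directions. Larger batches and milder selection do not change this bound.

**What Remains Open.** Parts (b) and (c) of Theorem 1 do not assert that the remaining directions survive, and we do not know whether they can. We have not proved that $\mathcal E$ has probability one when $\alpha\le1/2$. Theorems 1 and 3 concern a Gaussian learner and a fixed score, so they do not cover the collaborative schemes of Qiao et al., whose scores change between rounds.

## References

- Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. GECCO, 2012.
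- Akimoto, Auger, Hansen. Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. PPSN, 2012.
- Akimoto, Ollivier. Objective improvement in information-geometric optimization. FOGA, 2013.
- Bobkov. On Milman's ellipsoids and M-position of convex bodies. *Contemp. Math.* 545, 2011.
- Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
- Cordero-Erausquin, Fradelizi, Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.
- Falahati, Mohammadi Amiri, Larson, Golab. Curated synthetic data doesn't have to collapse. arXiv:2605.07724, 2026.
- Ferbach et al. Self-consuming generative models with curated data provably optimize human preferences. NeurIPS, 2024.
- Herscovici, Livshyts, Rotem, Volberg. Stability and the equality case in the B-theorem. arXiv:2305.17794, 2023.
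- Hu, Hu, Chang. A stochastic approximation framework for a class of randomized optimization algorithms. *IEEE Trans. Automat. Control* 57, 2012.
- Joseph, Bhatnagar. A cross entropy based optimization algorithm with global convergence guarantees. arXiv:1801.10291, 2018.
- Kazdan et al. Collapse or thrive? Perils and promises of synthetic data in a self-generating world. ICML, 2025.
- Kimura, Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
- Landau, Shepp. On the supremum of a Gaussian process. *Sankhyā A* 32, 1970.
- Ollivier, Arnold, Auger, Hansen. Information-geometric optimization algorithms. *JMLR* 18, 2017.
- Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
- Qiao, Du, Liu, Zhang, Mai, Zhang, Pang. When sample selection bias precipitates model collapse. arXiv:2606.13732, 2026.
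- Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.
- Yi, Liu, Cheng, Xu. Escaping model collapse via synthetic data verification. arXiv:2510.16657, 2025.

## A. Related Work

### A.1. Model Collapse and Data Selection

The model and the matrix $\Psi$ come from Qiao et al. (2026). Ferbach et al. (2024) show that curation concentrates an unrestricted learner on reward maximizers. Falahati et al. (2026) show that randomly alternating between rewards can preserve diversity. Yi et al. (2025) prove convergence to the verifier's center in linear regression.

### A.2. Quantile-Based Optimization

The recursion is a cross-entropy method with step size of order $1/t$. Hu et al. (2012) analyze such methods as stochastic approximations. Joseph and Bhatnagar (2018) treat general objectives for a modified method that also weights samples by their scores.

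The mean field is the information-geometric optimization flow. Monotonicity of its quantile, the idea behind Lemma 2, is due to Ollivier et al. (2017); see also Akimoto and Ollivier (2013). The former paper also identifies the change at $\alpha=1/2$ for linear scores, which underlies Proposition 1. Akimoto et al. (2012) study isotropic Gaussians, and Akimoto (2012) obtains the inverse-Hessian shape under a different weighting.

The closest global result is that of Kimura and Akimoto (2026). They prove that the covariance vanishes for quadratic scores, with infinitely many samples and a constant step. Their argument uses the fact that the score is linear in the sufficient statistics.

**Research Gap.** We know of no earlier global collapse theorem for this finite-sample recursion with non-quadratic scores, and no earlier determination of its exponent.

### A.3. Gaussian Geometry

The body $K_\alpha$ is in the maximal Gaussian measure position of Bobkov (2011). Its uniqueness was proved by Herscovici et al. (2023). Lemma 7 restates these known facts in the form we need.

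## B. Proof

Constants $c,C>0$ may change from line to line. The history up to time $t$ is $\mathcal F_t$, and matrices carry the Frobenius norm. Besides standard martingale and measure theory, we use three results.

- **Isoperimetry** (Borell, 1975). If $\gamma(A)\ge\alpha$, its $\epsilon$-neighborhood has measure at least $\Phi(z_\alpha+\epsilon)$.
- **Prékopa's theorem.** For convex $D$, the map $w\mapsto\gamma(D+w)$ is log-concave.
- **The B-theorem** (Cordero-Erausquin et al., 2004). For origin-symmetric convex $D$ and a symmetric matrix $X$, the map $s\mapsto\gamma(e^{sX}D)$ is log-concave.

### B.1. Auxiliary Lemmata

Put $h_t=n/N_{t+1}$, so that $\sum_{j<t}h_j-\log t$ converges. Define
$$T(z)=\Big(z,\frac{zz^\top-I}{\sqrt2}\Big),\qquad b_t=\mathbb E_\gamma[T\mid D_t]=\Big(a_t,-\frac{\Psi_t}{\sqrt2}\Big).$$
Under $\gamma$, the vector $T$ has mean zero and identity covariance. We describe Gaussians near $P_t$ by the chart
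$$y(\theta)=\mathbb E_\theta\,T\big(\Sigma_t^{-1/2}(x-\mu_t)\big).$$
In standardized coordinates, $y\mapsto dP_\theta/dP_t$ is a fixed smooth map from a ball into $L^2(\gamma)$, with derivative $T$ at $0$. Hence, for any Borel $R$, the derivatives of $y\mapsto P_\theta(R)$ are bounded independently of $R$ and $t$. Its gradient at $0$ is
$$v_t(R)=\mathbb E_{P_t}\big[T(\Sigma_t^{-1/2}(x-\mu_t))\mathbf 1_R\big].$$
The same uniform smoothness holds for $|v(R)|^2$, which is the squared norm of the projection of $\mathbf 1_R$ onto centered quadratics in $L^2(P_\theta)$.

Call $(e_t)$ *negligible* if, for all deterministic weights $\omega_j=O(j^{1/4})$,
$$e_t^*=\sup_{t\le k\le l}\Big|\sum_{j=k}^l\omega_je_j\Big|\to0\quad\text{a.s.},$$
and, for each $\epsilon>0$, $\Pr(e_t^*>\epsilon\mid\mathcal F_t)$ is bounded by a deterministic sequence tending to zero.

**Lemma 1 (One-Step Expansion).** *Let $\Xi_t$ be $\mathcal F_t$-measurable functions of $y$ whose first two derivatives are bounded by a fixed constant on a fixed ball about $0$. Then*
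$$\Xi_t(y(\theta_{t+1}))-\Xi_t(0)=h_t\langle\nabla\Xi_t(0),b_t\rangle+e_t,$$
*where $(e_t)$ is negligible. The probability bounds are uniform over such functions.*

*Proof.* Let $\eta_i$ be the new standardized samples, and let bars denote batch averages. The new standardized mean is $h_t\bar\eta$, and the new standardized covariance is
$$I+\frac n{N_{t+1}-1}\big(\overline{\eta\eta^\top}-I-h_t\bar\eta\bar\eta^\top\big).$$
Thus $y(\theta_{t+1})=h_t\overline{T(\eta)}+O(h_t^2Y_t)$, where $Y_t=1+\overline{|\eta|^2}$. The law of each $\eta_i$ is at most $\gamma/\alpha$, so all conditional moments of $Y_t$ are bounded.

By Taylor's formula, $e_t$ is a martingale difference of conditional variance $O(h_t^2)$ plus a remainder. The remainder is $O(h_t^2Y_t^2)$ unless $h_tY_t>c$, an event of conditional probability $O(h_t^2)$. The series $\sum\omega_t^2h_t^2$, $\sum|\omega_t|h_t^2$ and $\sum h_t^2$ converge. The claim follows from martingale convergence, the inequalities of Doob and Markov, and Borel–Cantelli. ∎

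In particular,
$$\log\det\Sigma_{t+1}-\log\det\Sigma_t=-h_t\operatorname{Tr}\Psi_t+e_t. \tag{1}$$

For a fixed superlevel set $R$ of $U$, put $x_t=P_t(R)-\alpha$ and $v_t=v_t(R)$. The sets $R$ and $R_t$ are nested, so $P_t(R\triangle R_t)=|x_t|$. Hölder's inequality gives $|v_t-\alpha b_t|\le C|x_t|^{3/4}$. Therefore
$$x_{t+1}-x_t=h_t\langle v_t,b_t\rangle+e_t,\qquad \alpha\langle v_t,b_t\rangle\ge|v_t|\big(|v_t|-C|x_t|^{3/4}\big). \tag{2}$$

**Lemma 2 (Convergence of the Threshold).** *Almost surely, $q_t$ has a finite limit $q_\infty$ and $\theta_t$ is bounded.*

*Proof.* **Step 1: A surplus of mass persists.** By (2), $\langle v_j,b_j\rangle\ge-C|x_j|^{3/2}$. Fix any $\kappa>0$ so small that this is at least $-x_j/4$ for $0\le x_j\le\kappa$. Let $R$ be a superlevel set chosen at time $t$ with $x_t\ge\kappa$. We claim that $x_j>0$ for all $j\ge t$, with conditional probability $1-o(1)$ uniformly in $R$.

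Take $\omega_j=\prod_{i<j}(1-h_i/4)^{-1}$, which is at least $1$ and is $O(j^{1/4})$. Suppose that $t$ is large and $e_t^*\le\kappa/4$. If $l$ is the first time with $x_l\le0$, let $k<l$ be the last time with $x_k\ge\kappa$. Then $x_{k+1}\ge\kappa/2$, and
$$\omega_{j+1}x_{j+1}\ge\omega_jx_j+\omega_{j+1}e_j\qquad(k<j<l).$$
Define $e_t^*$ using the weights $\omega_{j+1}$. Summing gives $\omega_lx_l\ge\kappa/4$, a contradiction.

**Step 2: Boundedness.** Apply Step 1 to the superlevel set of $P_t$-mass $(1+\alpha)/2$, and let $t\to\infty$. This shows that $\inf q_t>-\infty$ almost surely, so all the $R_t$ lie in one bounded set. Gaussians giving mass at least $\alpha$ to a fixed bounded set have bounded parameters.

**Step 3: No oscillation.** Fix rationals $r<r'$. By compactness, $\{U\ge r\}$ contains an $\epsilon$-neighborhood of $\{U\ge r'\}$. If $q_t\ge r'$, then $\lambda_1(\Sigma_t)\le C(r')$. Isoperimetry then gives $P_t(U\ge r)\ge\alpha+\kappa$ for some $\kappa=\kappa(r,r')>0$.

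Apply Step 1 at the first such time after $k$, and let $k\to\infty$. The event $\liminf q_t<r<r'<\limsup q_t$ has probability zero. ∎

Call a possibly singular Gaussian $P_\theta$ *neutral for $R$* if
$$\mathbb E_\theta[f(\mathbf 1_R-\alpha)]=0\quad\text{for all polynomials $f$ of degree at most two.}$$
This means that $R$ has mass $\alpha$ and that conditioning on it preserves the mean and covariance.

**Lemma 3 (Limit Points Are Neutral).** *Almost surely, every limit point $\theta_*$ with $P_{\theta_*}(U=q_\infty)=0$ is neutral for $\{U\ge q_\infty\}$.*

*Proof.* Apply Lemma 1 to $P_\theta(R)$ and $|v(R)|^2$ for all $R=\{U\ge r\}$ with $r$ rational. Work on the resulting event of probability one.

Let $\theta_{t_k}\to\theta_*$ and $D_*=\{z:U(\mu_*+\Sigma_*^{1/2}z)\ge q_\infty\}$. Then $\mathbf 1_{D_{t_k}}\to\mathbf 1_{D_*}$ almost everywhere. Hence $\gamma(D_*)=\alpha$ and $\alpha b_{t_k}\to v_*:=\int_{D_*}T\,d\gamma$. We must show that $v_*=0$.

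Suppose not. Given $\epsilon>0$, choose a rational $r>q_\infty$ with $P_{\theta_*}(U>r)>\alpha-\epsilon$. For $R=\{U\ge r\}$ we have $x_t\le0$ for all large $t$. For large $k$ we also have
$$x_{t_k}\ge-\epsilon,\qquad |v_{t_k}|\ge|v_*|-C\epsilon^{3/4}-o(1).$$

Consider a window starting at $t_k$ over which $\sum h_t=s+o(1)$. In this window $x_t$ and $|v_t|^2$ change by at most $Cs+o(1)$. If $s$ and $\epsilon$ are small in terms of $|v_*|$, then $|v_t|\ge|v_*|/2$ and $C|x_t|^{3/4}\le|v_*|/4$ throughout. By (2), the final value of $x_t$ is at least $-\epsilon+s|v_*|^2/8-o(1)$. Choosing $\epsilon<s|v_*|^2/8$ gives a contradiction. ∎

The next lemma is an infinitesimal form of the inequality of Landau and Shepp (1970).

**Lemma 4 (Convex Regions Dissipate).** *If $D$ is convex, $\gamma(D)=\alpha$, and $D$ contains the open ball of radius $\epsilon$ about $0$, then $\operatorname{Tr}\Psi\ge\epsilon\varphi(z_\alpha)/\alpha$.*

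*Proof.* For $s>0$, the set $e^sD=D+(e^s-1)D$ contains the open $(e^s-1)\epsilon$-neighborhood of $D$. Apply isoperimetry and differentiate at $s=0$, using
$$\partial_s\gamma(e^sD)\big|_{s=0}=\int_D(d-|z|^2)\,d\gamma=\alpha\operatorname{Tr}\Psi .\qquad∎$$

### B.2. Proof of Theorem 1

Lemma 2 gives the first assertion. It remains to bound the rank of each limit point $\theta_*$. Write $R=\{U\ge q_\infty\}$.

#### B.2.1. Quasi-Concave Scores

Suppose $\Sigma_*\ne0$. A level set of $U$ meets each line in at most two points, so it is $P_{\theta_*}$-null. By Lemma 3, the convex set $D_*$ has $a=0$ and $\Psi=0$. But $a=0$ places the origin in the interior of $D_*$, and Lemma 4 then gives $\operatorname{Tr}\Psi>0$. Thus $\Sigma_t\to0$.

The Wasserstein statement follows from boundedness of $\mu_t$, from $\mathbb W_2(P_t,\delta_{\mu_t})\to0$, and from $\mathbb W_2^2(\delta_\mu,P_0)=|\mu-\mu_0|^2+\operatorname{Tr}\Sigma_0$. This proves (a).

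#### B.2.2. Scores with Few References

Suppose $\operatorname{rank}\Sigma_*\ge m$. The range of $\Sigma_*$ contains a unit vector $e$ orthogonal to every $u_k-u_1$. Write points in the support of $P_{\theta_*}$ as $\xi+se$, with $e\cdot(\xi-u_1)=0$. Then
$$|\xi+se-u_k|^2=|\xi-u_k|^2+s^2 .$$
So $U(\xi+se)$ is even in $s$ and strictly decreasing in $|s|$. Level sets are therefore $P_{\theta_*}$-null, and Lemma 3 applies. Up to null sets, $R=\{|s|\le\rho(\xi)\}$ for a function $\rho\ge0$.

Let $p(\xi,s)$ be the density of $P_{\theta_*}$ on its support. The function $f=\partial_s(sp)/p$ is a quadratic polynomial with mean zero, and
$$\mathbb E_{\theta_*}[f\mathbf 1_R]=\int\rho(\xi)\big[p(\xi,\rho(\xi))+p(\xi,-\rho(\xi))\big]\,d\xi>0 .$$
This contradicts neutrality and proves (b).

#### B.2.3. Generic Scores

Here neutral Gaussians of full rank may exist. For such a $\theta$, consider the form
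$$\mathfrak B(f,f')=\mathbb E_\theta\big[ff'(\mathbf 1_{R(\theta)}-\alpha)\big]$$
on quadratic polynomials modulo constants. Call $\theta$ *regular* if $\mathfrak B$ is nondegenerate.

**Lemma 5 (Genericity).** *For almost every $(u,H)$, Assumption 1 holds and every full-rank neutral Gaussian is regular.*

*Proof.* **Step 1: Setup.** By the theorems of Rademacher and Fubini, for almost every $(u,H)$ we have $\nabla V(x)\ne2H(x-u)$ for almost every $x$. The gradient of a locally Lipschitz function vanishes almost everywhere on each level set. Hence Assumption 1 holds for these $(u,H)$.

Let $\mathcal P$ be the space of polynomials of degree at most two, with any norm. Its dimension is $M+1$, where $M=d(d+3)/2$ is the dimension of $\theta$. Consider those $p\in\mathcal P$ with negative definite quadratic part for which $V+p$ has null level sets. Put $R_p=\{V+p\ge0\}$, so the constant term of $p$ encodes the threshold. Define $G(\theta,p)\in\mathcal P^*$ by
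$$G(\theta,p)[f]=\mathbb E_\theta[f(\mathbf 1_{R_p}-\alpha)].$$
Let $Z$ be the set of its zeros with $\Sigma\succ0$.

The derivative $\partial_\theta G$ is jointly continuous by dominated convergence. On $Z$ it sends a direction $v$ to $\mathfrak B(\ell_v,\cdot)$, where $\ell_v$ is the derivative of the log-density along $v$. The map $v\mapsto\ell_v$ is a bijection onto $\mathcal P$ modulo constants. Thus regularity means that $\partial_\theta G$ is injective.

**Step 2: A neutral boundary lies in no quadric.** Fix $(\theta_0,p_0)\in Z$. Let $\Gamma$ be the intersection of the closures of $\{V+p_0>0\}$ and $\{V+p_0<0\}$. These two closures cover $\mathbb R^d$.

Suppose a nonzero $f\in\mathcal P$ vanishes on $\Gamma$. Each component of $\{f\ne0\}$ then lies in one closure and misses the other. Up to a null set, $R_{p_0}$ is therefore a nonempty union of bounded components of $\{f\ne0\}$.

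A quadratic with such a component has a strict extremum, so its quadratic part is definite. The component is then unique, and $f$ has opposite signs inside and outside it. Hence $f(\mathbf 1_{R_{p_0}}-\alpha)$ has one strict sign almost everywhere. This contradicts $G=0$.

**Step 3: Strong monotonicity.** By Step 2, we can choose $M+1$ points of $\Gamma$ on which no nonzero element of $\mathcal P$ vanishes identically. Choose small balls about them so that every $f\in\mathcal P$ satisfies $|f|\ge c\|f\|$ throughout at least one ball.

Each ball contains two smaller balls on which $V+p$ has opposite signs, for all $p$ near $p_0$. Join these by a tube of parallel segments. For $p,p'$ near $p_0$, the Lipschitz function $V+(p+p')/2$ has a zero on every segment.

Use the ball on which $|p'-p|\ge c\|p'-p\|$. On each segment there is an interval of length at least $c'\|p'-p\|$ on which $|V+(p+p')/2|<|p'-p|/2$. This interval lies in $R_p\triangle R_{p'}$. For $\theta$ near $\theta_0$, integration over the tube gives
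$$\big(G(\theta,p')-G(\theta,p)\big)[p'-p]=\mathbb E_\theta\big[|p'-p|\mathbf 1_{R_p\triangle R_{p'}}\big]\ge c\|p'-p\|^2 .$$

**Step 4: A Sard-type argument.** For $(\theta,p),(\theta',p')\in Z$ near $(\theta_0,p_0)$, Step 3 gives
$$c\|p'-p\|\le\|G(\theta,p')-G(\theta',p')\|\le C|\theta'-\theta| . \tag{3}$$
So $Z$ is locally the graph of a Lipschitz map $\pi$ on some set $E\subset\mathbb R^M$. Extend $\pi$ to a Lipschitz map on $\mathbb R^M$.

Almost every $\theta\in E$ is a differentiability point of $\pi$ and a point of outer density one for $E$. At such a point, letting $\theta'\to\theta$ in (3) gives
$$c\|D\pi(\theta)v\|\le\|\partial_\theta G(\theta,\pi(\theta))v\|\quad\text{for every }v.$$
If $\theta$ is not regular, then $D\pi(\theta)$ has a kernel.

View $\pi$ as a map into $\mathcal P/\mathbb R\cong\mathbb R^M$. By the area formula, it sends the nonregular points to a null set. Countably many neighborhoods cover $Z$, and $(u,H)$ are smooth coordinates for $p$ modulo constants. ∎

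The next lemma is a nonconvergence result of the type proved by Pemantle (1990). We give a direct proof because our mean field need not be $C^2$.

**Lemma 6 (Regular Neutral Points Are Avoided).** *A regular neutral point $\theta_*$ is isolated among neutral points, and $\Pr(\theta_t\to\theta_*)=0$.*

*Proof.* **Step 1: Linearization.** After an affine change of variables, $\theta_*=(0,I)$. Use the fixed chart $y=\mathbb E_\theta T(x)$. Near $y=0$ the selected samples are bounded, and
$$y_{j+1}=y_j+h_j\big(F(y_j)+\varepsilon_{j+1}\big)+O(h_j^2),\qquad F(y)=\alpha^{-1}\mathbb E_y[T(\mathbf 1_{R(y)}-\alpha)].$$
The $\varepsilon_j$ are bounded martingale differences. As $y\to0$, their conditional covariance tends to $n^{-1}\operatorname{Cov}_\gamma(T\mid R(0))\succ0$. Neutral points are the zeros of $F$.

Put $A=\alpha^{-1}\mathbb E_\gamma[TT^\top(\mathbf 1_{R(0)}-\alpha)]$. We claim that
$$F(y')-F(y)=A(y'-y)+o(|y'-y|)\qquad(y,y'\to0). \tag{4}$$
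Changing the Gaussian while keeping $R(y)$ fixed contributes $(A+o(1))(y'-y)$. By nesting, changing the region contributes at most
$$CP_{y'}\big(R(y')\triangle R(y)\big)=C\,\big|P_{y'}(R(y))-P_y(R(y))\big| .$$
This is $o(|y'-y|)$, because the gradient of the mass of $R(y)$ tends to $\mathbb E_\gamma[T\mathbf 1_{R(0)}]=0$. This proves (4).

The symmetric matrix $A$ represents $\mathfrak B/\alpha$, so it is invertible and the zero is isolated. Its block corresponding to the mean is $\alpha^{-1}\mathbb E_\gamma[zz^\top(\mathbf 1_{R(0)}-\alpha)]$, which vanishes by neutrality. Hence $A$ is not negative definite, and it has a positive eigenvalue.

**Step 2: Two independent continuations.** Suppose $\mathcal H=\{y_j\to0\}$ has positive probability. Choose deterministic $\delta_t\to0$ so slowly that the events
$$\mathcal H_t=\mathcal H\cap\{\sup_{j\ge t}|y_j|\le\delta_t\}$$
satisfy $\Pr(\mathcal H\setminus\mathcal H_t)\to0$. By Lévy's theorem, $\Pr(\mathcal H_t\mid\mathcal F_t)\to\mathbf 1_{\mathcal H}$ in $L^1$. The process is Markov, so there are states at time $t$ from which $\mathcal H_t$ has probability $1-o(1)$.

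Run two independent copies from such a state. Stop when either leaves the $\delta_t$-ball, which has probability $o(1)$. Until then their difference satisfies
$$\Delta_{j+1}=\Delta_j+h_j\big((A+o(1))\Delta_j+\zeta_{j+1}\big)+O(h_j^2),\qquad\Delta_t=0,$$
where $\zeta$ is the difference of the noises. The $o(1)$ is uniform in $j\ge t$.

Gronwall's inequality gives $\mathbb E|\Delta_j|^2=O(1/t)$ for the stopped process on $[t,2t]$. Therefore
$$\Delta_{2t}=\sum_{t\le j<2t}h_j\prod_{j<i<2t}(I+h_iA)\,\zeta_{j+1}+o_P(t^{-1/2}).$$
The products equal $(2t/j)^A+o(1)$. By the martingale central limit theorem, $\sqrt t\,\Delta_{2t}$ converges in law to a nondegenerate Gaussian. Put $\Omega_j=\Delta_j^\top A\Delta_j$. Since $A$ has a positive eigenvalue,
$$\liminf_t\Pr(t\Omega_{2t}>L)>0\quad\text{for every }L. \tag{5}$$

**Step 3: The copies cannot both converge.** Before stopping, invertibility of $A$ gives
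$$\Omega_{j+1}-\Omega_j\ge ch_j|\Delta_j|^2+2h_j\langle A\Delta_j,\zeta_{j+1}\rangle-Ch_j^2 .$$
Take $\lambda=c_1t$ with $c_1>0$ small. For $j\ge2t$, Hoeffding's lemma yields
$$\mathbb E\big[e^{-\lambda(\Omega_{j+1}-\Omega_j)}\mid\mathcal F_j\big]\le\exp\!\big(-\lambda h_j(c-C\lambda h_j)|\Delta_j|^2+C\lambda h_j^2\big)\le e^{C\lambda h_j^2}.$$
The sum $\sum_{j\ge2t}\lambda h_j^2$ is bounded uniformly in $t$. If both copies satisfy $\mathcal H_t$, they never stop and $\Omega_j\to0$. By Fatou's lemma, the conditional probability of this given time $2t$ is at most $Ce^{-c_1t\Omega_{2t}}$.

Choose $L$ with $Ce^{-c_1L}<1/2$. By (5), the probability that both copies satisfy $\mathcal H_t$ stays bounded away from one. This is a contradiction. ∎

To prove (c), take $(u,H)$ as in Lemma 5. The samples are bounded by Lemma 2, so the steps of $\theta_t$ tend to zero and its limit set is connected. Every full-rank limit point is neutral by Lemma 3, and hence isolated in the limit set by Lemma 6. If there is one, $\theta_t$ must converge to it. There are countably many such points, and each is the limit with probability zero. Thus $\det\Sigma_t\to0$. ∎

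### B.3. Proof of Theorem 2

Among sets of Gaussian measure $\alpha$, the centered ball minimizes $\int_D|z|^2d\gamma$. Hence $\operatorname{Tr}\Psi_t\le d\psi_*$, and summing (1) gives the first claim.

If $\alpha>1/2$, a convex set of measure $\alpha$ contains the open ball of radius $z_\alpha$ about $0$. Otherwise it would lie in a half-space of smaller measure. Lemma 4 gives $\operatorname{Tr}\Psi_t\ge\beta$, and summing (1) gives the second claim. ∎

### B.4. Proof of Theorem 3

For $|w|\le1$ and $S\succeq0$ of trace one, define the *ideal region*
$$D(w,S)=\{z:\|S^{1/2}(z-w)\|\le r\},$$
with $r$ chosen to give measure $\alpha$. The random variable $\|S^{1/2}(z-w)\|$ is atomless with support $[0,\infty)$. Thus $r>0$ and the moments $a,\Psi,b$ of this region are continuous on the compact parameter set.

Put $\Psi^\circ=\Psi-(\operatorname{Tr}\Psi/d)I$ and
$$J(w,S)=\tfrac1d\log\operatorname{vol}D(w,S)=\log r-\tfrac1{2d}\log\det S+\text{const}.$$
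This function is continuous, with value $+\infty$ at singular $S$.

**Step 1: Differentiating $J$.** By Lemma 4 and compactness, $\operatorname{Tr}\Psi+a\cdot w\ge c$ whenever $|w|\le\delta$, for small $\delta$.

Fix a model with $|w|\le\delta$ and $S=\Sigma/\operatorname{Tr}\Sigma\succ0$. Consider a nearby model, with chart coordinate $y$ and standardized covariance $\widetilde\Sigma$. In the current coordinates its ideal region is $w+e^\rho(D-w)$ for some $\rho$, and $J$ changes by $\rho-\frac1{2d}\log\det\widetilde\Sigma$.

The mass of this region is smooth in $(y,\rho)$, with derivative bounds independent of $D$. At the origin its derivatives are $\alpha b$ in $y$ and $\alpha(\operatorname{Tr}\Psi+a\cdot w)$ in $\rho$. By the implicit function theorem, $J$ satisfies the hypothesis of Lemma 1, and
$$\nabla J=-\frac b{\operatorname{Tr}\Psi+a\cdot w}+\Big(0,\frac I{\sqrt2\,d}\Big). \tag{6}$$
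Consequently $\langle\nabla J,b\rangle=-\mathcal D$, where
$$\mathcal D=\frac{2|a|^2+|\Psi^\circ|^2-(\operatorname{Tr}\Psi/d)\,a\cdot w}{2(\operatorname{Tr}\Psi+a\cdot w)} .$$

**Lemma 7 (Bobkov's Position).** *The function $J$ has a unique minimizer $(0,S_K)$. Moreover, $\Psi^\circ(0,S)=0$ exactly when $S=S_K$.*

*Proof.* We use the fact that a concave, real-analytic, nonconstant function on $\mathbb R$ has a strict global maximum at any critical point.

Apply it to $s\mapsto\log\gamma(D+sw)$, for $w\ne0$ and a symmetric convex body $D$. Translation strictly reduces the measure, so every minimizer of $J$ has $w=0$. By (6), it also has $\Psi^\circ=0$.

Conversely, suppose $\Psi^\circ(0,S)=0$. For singular $S$ the region is a cylinder, so $\Psi$ has a kernel and positive trace. Thus $S\succ0$. For traceless symmetric $X\ne0$, the function $s\mapsto\log\gamma(e^{sX}D)$ is concave by the B-theorem. It is analytic and tends to $-\infty$. Its derivative at zero is $\operatorname{Tr}(X\Psi)=0$, so zero is its strict maximum.

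By polar decomposition, every non-orthogonal volume-preserving linear map strictly reduces the measure of $D$. Hence $S$ is the unique minimizer. ∎

**Step 2: Strict dissipation.** Lemma 7 gives $\mathcal D(0,S)>0$ for $S\ne S_K$, and $\Psi(0,S_K)=\psi_KI$ with $\psi_K>0$. Since $D-w$ is symmetric, expansion of the Gaussian density gives
$$\alpha a=\Big(\int_{D-w}(I-zz^\top)\,d\gamma\Big)w+O(|w|^2).$$
Near $(0,S_K)$, the numerator of $\mathcal D$ is therefore
$$(\psi_K^2+o(1))|w|^2+|\Psi^\circ|^2 . \tag{7}$$
By compactness, we can decrease $\delta$ so that $\mathcal D>0$ on $\{|w|\le\delta\}\setminus\{(0,S_K)\}$.

**Step 3: Convergence.** Suppose $\operatorname{Tr}\Sigma\to0$ along a sequence for which $(w,S)$ converges. By Assumption 2,
$$\frac{U(u^*)-U(\mu+\Sigma^{1/2}z)}{(\operatorname{Tr}\Sigma)^{\nu/2}}-\|S^{1/2}(z-w)\|^\nu\to0$$
pointwise in $z$. The limiting law is atomless and has a unique $\alpha$-quantile. Hence the symmetric difference of the actual and ideal regions has measure tending to zero. By compactness, their moments differ by $o(1)$ as $\operatorname{Tr}\Sigma\to0$, uniformly in $(w,S)$.

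Write $S_t=\Sigma_t/\operatorname{Tr}\Sigma_t$. Apply Lemma 1 to $J$ when $|w_t|\le\delta$, and to the zero function otherwise. On $\mathcal E$, eventually
$$J_{t+1}-J_t=-h_t\big(\mathcal D(w_t,S_t)+O(|b_t-b(w_t,S_t)|)\big)+e_t . \tag{8}$$

For each $\epsilon>0$, the drift is eventually at most $-c_\epsilon h_t$ whenever $J_t\ge\min J+\epsilon$. Since $\sum h_t=\infty$, the sequence returns below that level infinitely often. Its overshoots tend to zero because $(e_t)$ is negligible. Thus $J_t\to\min J$.

It follows that $(w_t,S_t)\to(0,S_K)$ and $\Psi_t\to\psi_KI$. Summing (1) gives $\operatorname{Tr}\Sigma_t=t^{-\psi_K+o(1)}$.

**Step 4: Smooth targets.** By a linear change of variables, take $H=I$. The ideal region at the minimizer is a centered ball, so $S_K=I/d$ and $\psi_K=\psi_*$.

Put $\sigma_t^2=\operatorname{Tr}\Sigma_t$. Within a fixed small neighborhood of $u^*$, the region $R_t$ lies between two balls about $u^*$. Their radii are of order $\sigma_t$, with ratio $1+O(\sigma_t)$. The mass outside that neighborhood is $O(\sigma_t^2)$. Hence
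$$\gamma\big(D_t\triangle D(w_t,S_t)\big)=O(\sigma_t),\qquad |b_t-b(w_t,S_t)|=O(\sigma_t^{1/2}).$$
By Step 3 these errors are summable against $h_t$. Then (8) gives $\sum h_t\mathcal D(w_t,S_t)<\infty$.

Near $(0,S_K)$ the ideal matrix $\Psi$ is smooth, and it is even in $w$. Moving $S$ along a traceless direction $X$ displaces the boundary of the ball, to first order, by a nonzero multiple of $z^\top Xz$. This changes $\Psi^\circ$ by a nonzero multiple of $X$. By (7),
$$\mathcal D\ge c\big(|w|^2+|S-S_K|^2\big).$$
The ideal trace attains its maximum $d\psi_*$ at $(0,S_K)$, so $d\psi_*-\operatorname{Tr}\Psi\le C\mathcal D$ nearby.

Thus $\sum h_t(d\psi_*-\operatorname{Tr}\Psi_t)<\infty$. By (1), $t^{d\psi_*}\det\Sigma_t$ has a finite positive limit. Together with $S_t\to S_K$, this proves the second assertion.

**Step 5: Trapping.** Choose $\epsilon$ so that $|w|\le\delta$ and $J\le\min J+3\epsilon$ together imply $|w|\le\delta/2$ and $\operatorname{Tr}\Psi\ge c$. On this set $S$ has bounded condition number. Choose $\eta$ so that, on this set and for $\operatorname{Tr}\Sigma\le\eta$, the actual process satisfies:

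- $\operatorname{Tr}\Psi_t\ge c/2$;
- the drift in (8) is negative whenever $J\ge\min J+\epsilon$.

Start at a late time with $|w|\le\delta/2$, $J<\min J+\epsilon$, and $\operatorname{Tr}\Sigma$ sufficiently small relative to $\eta$. With conditional probability $1-o(1)$, all later partial sums of the errors for $J$, $|w|^2$ and $\log\det\Sigma$ are as small as we wish.

On that event, induction shows that $|w|$ cannot jump from below $\delta/2$ to above $\delta$, that $J\le\min J+2\epsilon$, and that $\log\det\Sigma$ never exceeds its starting value by more than one. Hence $\operatorname{Tr}\Sigma\le\eta$ forever. By (1), $\Sigma_t\to0$, so $\mathcal E$ occurs.

**Step 6: Reaching the trap.** Suppose $u^*$ is the unique global maximizer. Then
$$U(u^*)-U(x)\ge c\min\{|x-u^*|^\nu,1\}.$$
The initial data ensure that $\Sigma_t\succeq cI/(t+1)$, whatever points are added. Since $R_t$ has mass $\alpha$, it contains a point at distance at least $c(t+1)^{-1/2}$ from $u^*$. Thus $q_t\le U(u^*)-c(t+1)^{-\nu/2}$.

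Let $f_t$ cycle through the $2d$ signed coordinate vectors. For small fixed $\kappa>0$, the point
$$u^*+\kappa(t+1)^{-1/2}S_K^{1/2}f_t$$
has score strictly above $q_t$. Place the entire batch at this point at each step. Then $\mu_t-u^*=O(1/t)$ and $\Sigma_t\sim c\,t^{-1}(\log t)S_K$. This path meets the starting conditions of Step 5 at all large times. By continuity of the thresholds, every neighborhood of a finite initial segment has positive probability. ∎

### B.5. Proof of Proposition 1

As $|w|\to\infty$, the standardized region approaches a half-line of measure $\alpha$, so $\Psi\to\beta>0$. While $|w_t|\ge1$, Lemma 1 gives
$$\log|w_{t+1}|-\log|w_t|=h_t\big(\Psi_t/2-a_t/w_t\big)+e_t .$$
Choose $L\ge1$ so that the bracket exceeds $\beta/4$ whenever $|w_t|\ge L$.

Starting at a late time with $|w_t|>2L$, with conditional probability $1-o(1)$ the process stays above $L$ and tends to infinity. On that event $|w_t|=t^{\beta/2+o(1)}$, and (1) gives $\Sigma_t=t^{-\beta+o(1)}$. Moreover,
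$$|\mu_{t+1}/\mu_t-1|=h_t|\bar\eta_{t+1}|/|w_t| .$$
These terms are summable, because $\sum h_tt^{-\beta/4}\,\mathbb E|\bar\eta_{t+1}|<\infty$. None of the factors $\mu_{t+1}/\mu_t$ vanishes, so $\mu_t$ has a nonzero limit.

It remains to reach such a state. Since $\alpha>1/2$, the interval $R_t$ contains $\mu_t$ in its interior. Choose a first batch that makes the mean nonzero, and place every later batch at that mean. Along this path $|w_t|\to\infty$. As in Step 6 above, every neighborhood of a finite initial segment has positive probability. ∎
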